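# Fitting Any Monotone, Grader-dependent Model of Ordinal Peer-evaluation is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal peer evaluation, students compare pairs of answers, and their skills are estimated by fitting a probabilistic model. Shah, Bradley, Parekh, Wainwright and Ramchandran proved that no model obeying three natural axioms can be made concave, and suggested that inference might always be difficult. We prove that it is, in the worst case. Fix any model in which a better answer is at least as likely to win and the outcome sometimes depends on the grader. Then it is NP-hard to approximate the maximum log-likelihood to within some positive, model-dependent constant per comparison. The model need not be continuous or parametric, the range of skills may be bounded or unbounded, and the axiom of monotonicity in grading ability is not needed. When the skills range over an interval, we also show, with no complexity assumption, that every such model has a dataset whose likelihood is not quasi-concave.

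## 1 Introduction

A large online course produces far more homework than its staff can read, so the students are often asked to grade one another. In the *ordinal* form of peer evaluation [1], a student sees two answers and reports which is better. If all graders are alike, the reports can be aggregated with the Bradley-Terry-Luce (BTL) model [2], whose log-likelihood is concave. Graders do differ, however, and one would like the model to reflect this.

Let $P(g,x,y)$ be the probability that a grader of skill $g$ prefers an answer of skill $x$ to an answer of skill $y$. The main theorem of [1] assumes that $P$ is monotone in grading ability, monotone in answer quality, and dependent on the grader. It concludes that no strictly increasing function of $P$ is concave on $\mathbb R^3$. This rules out one route to efficient inference. It leaves open whether some carefully designed model could be fitted after a change of variables, or by another kind of algorithm.

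This paper shows that, unless P = NP, there is no such model. Under the last two assumptions alone, the maximum likelihood of $s$ comparisons is NP-hard to approximate within a factor $e^{\varepsilon s}$, where $\varepsilon>0$ depends only on the model. The result extends to regularized estimation and to standard models with malicious graders. It concerns worst-case datasets, which need not be drawn from the model.

Section 2 contrasts non-concavity with hardness and reviews earlier work. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2 Non-concavity vs. Hardness

### 2.1 What Non-concavity Shows

Write $\sigma(t)=1/(1+e^{-t})$. Non-concavity can be an accident of the coordinates: $\sigma(x^3-y^3)$ is not log-concave, yet cubing the skills turns it into the BTL model.

On $\mathbb R^3$, the theorem of [1] in fact follows from grader dependence alone, by a standard recession argument [8]. Suppose $f=m\circ P$ is concave, with $m$ strictly increasing. For $0<t<1$, the point $(g,(1-t)x,(1-t)y)$ is a convex combination of $(g',x,y)$ and a point $(g'',0,0)$, at which $P=1/2$. Hence
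$$f(g,(1-t)x,(1-t)y)\ge(1-t)f(g',x,y)+t\,m(1/2).$$
A finite concave function on $\mathbb R^3$ is continuous, so letting $t\to0$ shows that $P$ ignores the grader.

For bounded skills, Corollary 3 of [1] additionally requires a random or a perfect grader. The model $\sigma((x-y)/(2-g))$ on $[0,1]^3$ has neither, obeys all three axioms, and has convex superlevel sets. Our results apply to it.

### 2.2 Earlier Work

Shah and Zhou [3] proved a related non-convexity theorem for crowdsourcing objectives that model spammers. Many comparison models include a reliability parameter [4, 5, 6, 7], and some come with guarantees for data drawn from the model [6, 7]. We know of no earlier hardness theorem for the class of models defined in [1].

Thapper and Živný [9] classified the complexity of minimizing sums of finite-valued costs over finite domains. A classification is also known for costs that depend only on the order of rational arguments [10]. Neither covers an arbitrary function of real skills. From this literature we borrow the strategy of pinning constants and then finding a cost that prefers two distinct labels, in either order.

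Step 2 of our proof is close in spirit to the reduction of Gillis and Glineur [11] for weighted rank-one approximation. Step 1 adapts the familiar removal of weights by copying and sampling (cf. [12]). The Ramsey argument in Step 3 is the usual extraction of a half-graph from stability theory.

## 3 Hardness of Inference in Ordinal Peer-evaluation

### 3.1 Axioms and Main Results

Skills lie in an arbitrary set $W\subseteq\mathbb R$. A *model* is a function $P:W^3\to[0,1]$ with $P(g,x,y)+P(g,y,x)=1$. A *dataset* $S$ is a list of comparisons $(i:j>k)$, meaning that student $i$ preferred $j$ to $k$, with $i,j,k$ distinct. Define
$$L_S(\mathbf w)=-\sum_{(i:j>k)\in S}\log P(w_i,w_j,w_k),\qquad \mathrm{OPT}(S)=\inf_{\mathbf w}L_S(\mathbf w).$$
In this notation, the axioms of [1] are as follows.

**Axiom 1** $P$ is non-decreasing in $g$ when $x>y$, and non-increasing in $g$ when $x<y$.

**Axiom 2** $P$ is non-decreasing in $x$, and hence non-increasing in $y$.

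**Axiom 3** $P(g,x,y)\ne P(g',x,y)$ for some $g,g',x,y$.

We discard Axiom 1. To allow malicious graders, we also relax the remaining pair.

**Axiom 2′** For every $g$ and $y$, the function $P(g,\cdot,y)$ is monotone, in either direction.

**Axiom 3′** For some $g,g',x,y$, we have $0<P(g,x,y)<1$ and $P(g',x,y)\neq P(g,x,y)$.

Axioms 2 and 3 imply Axioms 2′ and 3′. Indeed, the two values in Axiom 3 then lie on the same side of $1/2$, so one of them is in $(0,1)$.

**Theorem 1** *Let $P$ satisfy Axioms 2′ and 3′. There are constants $\varepsilon>0$ and $\Delta$, depending on $P$, such that it is NP-hard to compute $\mathrm{OPT}(S)$ to within additive error $\varepsilon|S|$. This holds even if no grader compares the same pair twice and all students but one take part in at most $\Delta$ comparisons.*

The model is fixed and is not part of the input. It need not even be computable, since the reduction uses only finitely many rational constants that depend on it.

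**Corollary 1** *For any fixed $\varrho:W\to[0,\infty)$, Theorem 1 also holds for the regularized objective $L_S(\mathbf w)+\sum_i\varrho(w_i)$, with constants depending on $P$ and $\varrho$.*

**Corollary 2** *Theorem 1 also holds if the first argument of $P$ is a separate grader parameter ranging over an arbitrary set.*

The construction has a geometric consequence that needs no complexity assumption. Here datasets may repeat comparisons.

**Theorem 2** *Let $W$ be an interval, and let $P$ satisfy Axioms 2 and 3.*

*(a) Some dataset has a likelihood that is not quasi-concave.*

*(b) If $P$ is continuous, then for every $k$ there is a dataset of $O(k)$ comparisons whose likelihood has a superlevel set with at least $2^k$ connected components.*

In case (b), no homeomorphism of the parameter space makes the log-likelihood concave, even one that depends on the data.

### 3.2 The Refereed BTL Model and Its Relatives

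The Refereed BTL model of [1] is $P=\sigma((ag+b)(x-y))$. For fixed $a\ne0$ and $b$, it satisfies Axioms 2′ and 3′ on every $W$ with at least two points. Fitting it is therefore NP-hard, with or without a Gaussian prior on the skills.

Corollary 2 covers the judge-aware model $\sigma(g(x-y))$ with $g>0$ [7], and the logistic and Gaussian heterogeneous Thurstone models [6]. It also covers the Crowd-BT model $g\sigma(x-y)+(1-g)\sigma(y-x)$ with $g\in[0,1]$ [5].

### 3.3 Necessity of the Assumptions

Equal skills give $0\le\mathrm{OPT}(S)\le|S|\log2$, so the error in Theorem 1 has the largest possible order. The BTL model shows that grader dependence cannot be dropped.

Monotonicity cannot be dropped either. Split $W=\mathbb N$ into finite blocks, and let the restrictions of $P$ to the blocks run through all finite models with rational values. Every dataset can then be fitted at its empirical frequencies, and $\mathrm{OPT}(S)$ is an explicit sum of entropies.

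## 4 Conclusions

In a monotone comparison model, any dependence on the grader makes worst-case maximum-likelihood inference NP-hard. Our hard datasets are special: every comparison involves one benchmark answer, and each student either grades or is graded. The constant $\varepsilon$ is not explicit. Efficient inference may thus be possible under assumptions on the data, but unless P = NP it cannot be secured by the choice of a model within this class.

## Appendix

### A.1 Proof of Theorem 1

We use two published results on the independence number $\alpha(\Gamma)$ of a graph $\Gamma$.

- **(H1)** For some $d$, approximating $\alpha$ within a factor $3$ is NP-hard on graphs of maximum degree $d$ [13].
- **(H2)** Approximating $\alpha$ within some constant factor greater than $1$ is NP-hard on 3-regular graphs [14].

A graph with $n$ vertices and maximum degree $d$ has $\alpha\ge n/(d+1)$. An error that is a small multiple of $n$ is thus a small relative error.

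Let $C(p,q)=-p\log q-(1-p)\log(1-q)$, $H(p)=C(p,p)$ and $D(p\|q)=C(p,q)-H(p)$. Terms with coefficient zero are always omitted. The function $C(p,\cdot)$ strictly decreases on $[0,p]$ and strictly increases on $[p,1]$, and
$$2(p-q)^2\le D(p\|q)\le\frac{(p-q)^2}{q(1-q)},\tag{1}$$
where the upper bound is for $0<q<1$.

Let $\mathcal M$ consist of all finite matrices that are entrywise limits of matrices $(P(g_i,x_j,y))_{i,j}$. Rows represent graders, columns represent answers, and $y$ is the skill of a benchmark answer. This class has two properties.

- **(M1)** It is closed under limits, under permuting, deleting or repeating rows and columns, and under appending a column of $1/2$'s (take $x=y$).
- **(M2)** The columns of any member can be ordered so that every row is monotone. This follows from Axiom 2′, and it survives limits because there are finitely many choices of order and directions.

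Steps 2–6 below use only (M1), (M2) and the $2\times2$ matrix supplied by Axiom 3′. In them we are therefore free to *complement*, that is, to replace every entry $q$ by $1-q$ throughout.

A *cost* is a finite sum
$$F(N)=-\sum_{i,j}\big[\lambda_{ij}\log N_{ij}+\lambda'_{ij}\log(1-N_{ij})\big],\qquad \lambda_{ij},\lambda'_{ij}\ge0.$$
It is continuous with values in $[0,\infty]$. Write $\min F$ for its minimum over $\mathcal M$, and $|F|$ for the number of cells it uses. A family of costs is *sparse* if its coefficients come from a fixed finite set and every row and column contains a bounded number of used cells. It is *hard* if, for some $\varepsilon'>0$, estimating $\min F$ within $\varepsilon'|F|$ is NP-hard.

A *corner* is a $2\times2$ matrix in $\mathcal M$ with three entries equal to some $v\in(0,1)$ and the fourth different from $v$.

There are six steps.

- Step 1: It suffices to find a hard sparse family.
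- Step 2: Such a family exists if there is a corner.
- Step 3: If there is no corner, $\mathcal M$ yields a compact continuous table $Q$ that admits no new rows or columns.
- Step 4: Costs can enforce $Q$, and any sequence of minimizations within it.
- Step 5: Grader dependence produces two columns of $Q$ that repel each other.
- Step 6: These columns yield a hard sparse family.

**Proof of Step 1:** Scale the family so that $\lambda_{ij}+\lambda'_{ij}\le1$. Let $F_R$ be $F$ with each negative logarithm truncated at $R$. Fix $R>\log 2$ so large that $R$ times the least positive coefficient exceeds $\log2$ times the total coefficient of any column. At a minimizer of $F_R$, no negative logarithm in use reaches $R$, since otherwise replacing its column by $1/2$'s would lower $F_R$. Hence $\min F_R=\min F$.

Call a subset of a $T\times T$ grid a *staircase* if, for some ordering of the columns, it meets every row in an initial or a final segment. There are at most $T!(2T+2)^T$ staircases. Fix $\eta>0$. For a coefficient pair $(\lambda,\lambda')$, mark each cell independently as a win with probability $\lambda$ or a loss with probability $\lambda'$, and otherwise leave it blank.

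By Hoeffding's inequality, the number of wins, or of losses, in a given staircase deviates from its mean by more than $\eta T^2$ with probability at most $2e^{-2\eta^2T^2}$. For every large $T$, some marking therefore has no such deviation. Fix $T$, and fix such a marking for each of the finitely many pairs.

Replace each row of $F$ by $T$ graders and each column by $T$ answers, and add one benchmark student. In the block belonging to a used cell, each mark becomes one comparison, in which the answer wins or loses against the benchmark. The resulting dataset $S$ has the structure required by the theorem, and $|S|\le T^2|F|$.

For any skills, the sublevel and superlevel sets of the probabilities in a block are staircases. Since $\min(R,-\log q)=\int_0^R\mathbf 1[q<e^{-s}]\,ds$, we get
$$L_S(\mathbf w)\ge T^2\big(\mathbb E F_R(N)-2R\eta|F|\big)\ge T^2\big(\min F-2R\eta|F|\big).$$
Here $N\in\mathcal M$ is formed by choosing one copy of each row and column, uniformly and independently.

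Conversely, approximate a minimizer of $F_R$ by actual skills, and give all copies of a row or column the same skill. This yields $\mathrm{OPT}(S)\le T^2(\min F+2R\eta|F|)$. An estimate of $\mathrm{OPT}(S)$ within $\varepsilon|S|$ thus gives $\min F$ within $(\varepsilon+2R\eta)|F|$. Taking $\varepsilon$ and $\eta$ small completes the step.

**Proof of Step 2:** After complementing, there is a corner $\left(\begin{smallmatrix}v&v\\v&v'\end{smallmatrix}\right)$ with $v'>v$. Keep $v$ fixed and take $v'$ maximal, which is possible by compactness. Put $\Lambda=\log(v'/v)$ and fix $\eta>0$. By compactness again, there is $\tau\in(0,\eta)$ such that a $2\times2$ matrix in $\mathcal M$ with three entries within $\tau$ of $v$ has its fourth entry at most $v'+\eta$. Put $K=\tau^{-2}\log(1/v)$.

Let $\Gamma$ have $n$ vertices and maximum degree $d$. Give each vertex $u$ two rows and two columns, indexed by $u$ and $\bar u$. Let $F=\sum_uF_u$, where
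$$F_u=-\log N_{uu}+K\Big[D(v\|N_{u\bar u})+D(v\|N_{\bar uu})+D(v\|N_{\bar u\bar u})+\sum_{u'\sim u}D(v\|N_{uu'})\Big].$$
Up to known additive constants, these functions form a sparse family of costs.

Given a maximum independent set, use the second row and column of the corner for its vertices $u$, and the first row and column for all other indices. Every divergence vanishes, so
$$\min F\le n\log(1/v)-\Lambda\alpha(\Gamma).\tag{2}$$

Now take any $N\in\mathcal M$. Call $u$ *faulty* if an entry in its bracket differs from $v$ by more than $\tau$. Then $F_u\ge2\log(1/v)$ by (1). A non-faulty vertex has $N_{uu}\le v'+\eta$. Let $U$ be the set of non-faulty vertices with $N_{uu}>v+\eta$.

If $u,u'\in U$ are adjacent, then $N_{uu}>N_{uu'}$ and $N_{u'u'}>N_{u'u}$. Their rows thus have opposite directions in (M2). So $U$ induces a bipartite graph, and $|U|\le2\alpha(\Gamma)$. Every vertex has $F_u\ge\log(1/v)-\Lambda\mathbf 1[u\in U]-\eta/v$, whence
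$$\min F\ge n\log(1/v)-2\Lambda\alpha(\Gamma)-n\eta/v.\tag{3}$$
For small $\eta$ and $\varepsilon'$, an estimate of $\min F$ determines $\alpha(\Gamma)$ within a factor $3$. The family is hard by (H1).

From now on we assume that there is no corner.

**Proof of Step 3:** An *array* is a matrix with countable index sets, all of whose finite submatrices lie in $\mathcal M$. We construct a compact metric space $\mathcal G$, a compact set $\mathcal X\subset\mathbb R$, countable dense families $I_0$ and $J_0$ in them, and a continuous $Q:\mathcal G\times\mathcal X\to[0,1]$, with these properties.

- **(Q1)** Finite submatrices of $Q$ lie in $\mathcal M$. Each $Q(g,\cdot)$ is monotone. Distinct points give distinct rows or columns.
- **(Q2)** Every array that extends $Q|_{I_0\times J_0}$ has the form $(Q(g_i,x_j))_{i,j}$ with $g_i\in\mathcal G$ and $x_j\in\mathcal X$.
- **(Q3)** Some column $x_0$ is identically $1/2$. For some $g_1,g_2,x_1$, we have $0<Q(g_1,x_1)<1$ and $Q(g_2,x_1)\ne Q(g_1,x_1)$.

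Distances between rows, and between columns, are taken in the supremum norm. We first show that, for each $\eta>0$, the number of columns at pairwise distance at least $\eta$ is bounded over $\mathcal M$.

Suppose not. Take a matrix with many such columns, append a column of $1/2$'s, and order the columns by (M2). At least half of the separated columns, say $z_1<z_2<\cdots$, lie on one side of the appended column. Choose a row $i_k$ whose entries at $z_k$ and $z_{k+1}$ differ by at least $\eta$.

By pigeonholing, and complementing if needed, we obtain an arbitrarily large set of indices $k$ such that the rows $i_k$ are non-decreasing and, for one multiple $a$ of $\eta/2$,
$$N(i_k,z_k)\le a,\qquad N(i_k,z_{k+1})\ge a+\eta/2.$$
For $k<k'$ in this set, $N(i_{k'},z_k)\le a$ and $N(i_k,z_{k'})\ge a+\eta/2$. Call these entries *low* and *high*. They all lie on the same side of $1/2$.

If they are at least $1/2$, the low entries lie in $[1/2,1-\eta/2]$. For any $\tau>0$, Ramsey's theorem gives $k_1<k_2<k_3<k_4$ whose low entries agree within $\tau$. Rows $i_{k_2},i_{k_4}$ and columns $z_{k_1},z_{k_3}$ contain three low entries and one high entry. Otherwise the high entries lie in $[\eta/2,1/2]$, and we apply Ramsey's theorem to them, using rows $i_{k_1},i_{k_3}$ and columns $z_{k_2},z_{k_4}$. In either case, a limit as $\tau\to0$ is a corner, which is a contradiction.

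A similar bound holds for rows. The columns have an $\eta/3$-net of bounded size, and two rows that differ by less than $\eta/3$ on this net are at distance less than $\eta$.

Let $M_0\in\mathcal M$ have rows $g,g'$ and columns $x,y$ from Axiom 3′, with benchmark $y$. Let $\nu_k(N)$ be the largest number of rows of $N$ at pairwise distance at least $1/k$, plus the corresponding number of columns. Among matrices in $\mathcal M$ containing $M_{k-1}$, choose $M_k$ to maximize $\nu_k$. The union of the $M_k$ is an array $Q$, with index sets $I_0$ and $J_0$.

In any array extending $Q$, every row is within $1/k$ of a row indexed by $M_k$, uniformly over all columns. Otherwise we could add that row and finitely many witnessing columns to $M_k$, and increase $\nu_k$. The same holds for columns.

In particular, the rows and the columns of $Q$ are totally bounded. Let $\mathcal G$ and $\mathcal X$ be their completions, with points at distance zero identified. As $Q$ is 1-Lipschitz in each argument, it extends continuously, and its finite submatrices remain in $\mathcal M$. In any extension, each row and column is a uniform limit of ones indexed by $I_0$ and $J_0$, which gives (Q2). Appending a column of $1/2$'s and recalling $M_0$ gives (Q3).

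It remains to order $\mathcal X$. Enumerate $I_0$ by positive integers. By (M2) and a diagonal argument, there are signs $s_i$ such that the vectors $(s_iQ(i,x))_{i\in I_0}$, for $x\in J_0$, are pairwise comparable entrywise. This passes to limits, so it holds for $x\in\mathcal X$. The map $x\mapsto\sum_i2^{-i}s_iQ(i,x)$ is therefore continuous and injective, and we identify $\mathcal X$ with its image. The rows in $I_0$ are monotone in this order, and so are their limits. This gives (Q1).

**Proof of Step 4:** Add finitely many row and column indices, called *variables*, to $I_0$ and $J_0$. Let $\Omega$ be the set of all arrays on these indices. It is compact in the product topology.

Call a nonempty compact set $Z\subseteq\Omega$ *enforceable* if, for every open $V\supseteq Z$ and all $\eta,A>0$, some cost $F$ takes a finite constant value $F(Z)$ on $Z$ and satisfies
$$F\ge F(Z)-\eta\ \text{ on }\Omega,\qquad F\ge F(Z)+A\ \text{ off }V.\tag{4}$$
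The set $\Omega$ is enforceable. So is the intersection of a decreasing sequence of enforceable sets, since $V$ contains one of them.

We claim that if $Z$ is enforceable and $O$ is a cost, then the set $Z'$ of minimizers of $O$ on $Z$ is enforceable. Let $o=\min_ZO$. If $o=\infty$, then $Z'=Z$. Otherwise take $V\supseteq Z'$, $\eta$ and $A$. By compactness, after multiplying $O$ by a constant we have $O>o+A+\eta$ on $Z\setminus V$. Then
$$V'=\{O>o-\eta/2\}\cap\big(V\cup\{O>o+A+\eta\}\big)$$
is an open set containing $Z$. Choose $F$ for $Z$ with parameters $V'$, $\eta/2$ and $A+o$. The cost $F+O$ equals $F(Z)+o$ on $Z'$. It is at least $F(Z)+o-\eta$ on $V'$, and at least $F(Z)+o+A$ both on $V'\setminus V$ and off $V'$. This proves the claim.

Minimizing $C(Q(i,j),N_{ij})$ successively for all $(i,j)\in I_0\times J_0$ shows that the extensions of $Q$ form an enforceable set. By (Q1) and (Q2), these extensions are exactly the assignments of values in $\mathcal G$ and $\mathcal X$ to the variables. Any finitely many points of $\mathcal G$ and $\mathcal X$ may be included in $I_0$ and $J_0$ and used as constants. We accordingly write $Q(G,X)$ for the entry in row $G$ and column $X$ of a cost.

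Call $\{l,h\}\subseteq\mathcal X$ *selectable* if a finite or infinite sequence of successive minimizations of costs, starting from all assignments to a column variable $X$ and finitely many auxiliary variables, leaves a set on which $X$ takes exactly the values $l$ and $h$. By the above, that set is enforceable.

**Proof of Step 5:** We find a selectable pair $\{l,h\}$, a row $g^*$ whose values at $l$ and $h$ are distinct and lie in $(0,1)$, and a cost $E(G,G',X,X')$ such that $e(X,X')=\min_{G,G'}E$ is symmetric and
$$e(l,l)<\infty,\qquad 2e(l,h)<e(l,l)+e(h,h).\tag{5}$$

Put $\varphi=Q(g_1,\cdot)$, $\psi=Q(g_2,\cdot)$ and $r=\log(\psi/\varphi)$. For $l<h$ and $\mu\in(0,1]$, write
$$a=\varphi(l),\quad b=\varphi(h),\quad a'=\psi(l),\quad b'=\psi(h),\quad c=(1-\mu)a+\mu b,$$
$$\gamma=\mu b\,[r(h)-r(l)]-D(c\|a').$$
We first find $l,h,\mu$ with $\gamma>0$ that satisfy one of the following.

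- **(I)** $\mu=1$ and $a,b,a',b'\in(0,1)$.
- **(II)** No point of $\mathcal X$ lies strictly between $l$ and $h$, $a\ne b$, $a,b,a'\in(0,1)$, and $b'>0$.

The idea is to look where the two graders begin to differ. Reversing the order if necessary, let $x_0<x_1$. By monotonicity, $0<\varphi<1$ on $[x_0,x_1]$; all intervals here are taken in $\mathcal X$. Let $x_*$ be the largest point of $[x_0,x_1]$ such that $\varphi=\psi$ on $[x_0,x_*]$. Then $x_*<x_1$. Put $p=\varphi(x_*)$.

Suppose $x_*$ has an immediate successor $h$, and take $l=x_*$. Then $a=a'=p$ and $b'\ne b$. After complementing, $b'>b$. Also $b\ne a$, since there is no corner. By (1),
$$\gamma\ge\mu b\log(b'/b)-\frac{\mu^2}{p(1-p)},$$
which is positive for small $\mu$. So (II) holds.

Otherwise, points with $\varphi\ne\psi$ accumulate at $x_*$ from the right. For small $\rho>0$, let $z$ maximize $|\psi-\varphi|$ on $[x_*,x_*+\rho]$, and let $\delta>0$ be the maximum. Put $B=|\varphi(z)-\varphi(x_*)|$ and $\beta=\min(p,1-p)/2$. Both $B$ and $\delta$ tend to zero with $\rho$. Fix $\rho$ so small that $\varphi,\psi\in[\beta,1-\beta]$ on this interval and
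$$4(3B+\delta)<\beta^3.\tag{6}$$
After complementing, $\psi(z)>\varphi(z)$. Thus $r(x_*)=0$ and $r(z)\ge\delta$.

Build a chain $x_*=z_0<\dots<z_m=z$ as follows. From $z_i<z$, move to the last point of $[z_i,z]$ at which $\varphi$ is within $\delta$ of $\varphi(z_i)$. If that point is $z_i$ itself, then by continuity $z_i$ has an immediate successor, and we move there instead. Any two consecutive moves change $\varphi$ by more than $\delta$. As $\varphi$ is monotone, the chain ends with $m\le2B/\delta+1$, and the increments $d_i=|\varphi(z_i)-\varphi(z_{i-1})|$ sum to $B$.

For the link $(l,h)=(z_{i-1},z_i)$, take $\mu=\delta/\max(d_i,\delta)$. It satisfies (I) if $d_i\le\delta$, and (II) otherwise. Moreover $|c-a'|\le\mu d_i+\delta\le2\delta$, so $D(c\|a')\le4\delta^2/\beta^2$. If every link had $\gamma\le0$, then
$$\delta\le\sum_i\big[r(z_i)-r(z_{i-1})\big]\le\sum_i\frac{4\delta(d_i+\delta)}{\beta^3}\le\frac{4\delta(3B+\delta)}{\beta^3},$$
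contrary to (6). Hence some link has $\gamma>0$.

With $l,h,\mu$ so chosen, define
$$\Phi(G;X,X')=(1-\mu)\,C(a,Q(G,l))-\mu b\log Q(G,X)-\mu(1-b)\log(1-Q(G,X')),$$
$$E(G,G',X,X')=\Phi(G;X,X')+\Phi(G';X',X).$$
Put $\bar H=(1-\mu)H(a)+\mu H(b)$. For every $G$,
$$\Phi(G;l,l)=C(c,Q(G,l))\ge H(c),\qquad\Phi(G;h,h)\ge\bar H.\tag{7}$$
On the other hand, $\Phi(g_2;h,l)=C(c,a')-\mu b\log(b'/a')$ and $\Phi(g_1;l,h)=\bar H+\mu b\log(b/a)$. Adding these gives
$$E(g_2,g_1,h,l)=H(c)+\bar H-\gamma.\tag{8}$$

*Case (II).* Here (5) follows from (7), (8) and $e(l,l)\le2C(c,a)$. Take $g^*=g_1$. We must show that $\{l,h\}$ is selectable.

Choose $t$ strictly between $a$ and $b$ with $C(t,a)=C(t,b)$. The monotone function $\varphi$ takes no value strictly between $a$ and $b$. Minimizing $C(t,\varphi(X))$ thus leaves two parts, $\{X\le l:\varphi(X)=a\}$ and $\{X\ge h:\varphi(X)=b\}$. Nonnegative multiples of $-\log\varphi(X)$ and $-\log(1-\varphi(X))$ are constant on each part, and they realize any prescribed difference between the parts.

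Now treat each $g\in I_0$ in turn, and put $q=Q(g,l)$ and $q'=Q(g,h)$. We cannot have $\{q,q'\}=\{0,1\}$, because the row is monotone and takes the value $1/2$. So there is $t'\in\{q,q'\}$ with $C(t',q)$ and $C(t',q')$ both finite. By monotonicity, $C(t',Q(g,X))$ is minimized on the first part exactly where $Q(g,X)=q$, and on the second exactly where $Q(g,X)=q'$. Equalize the two minima with one of the multiples above, and minimize the sum. Both $l$ and $h$ survive every round. By (Q1) and density, no other point survives them all.

*Case (I).* Now $c=b$. We have $E\ge2H(b)$ whenever $X=X'$, while the value in (8) is $2H(b)-\gamma$. Add to $E$ a small positive multiple of the sum of $C(1/2,\cdot)$ over the four entries in rows $G,G'$ and columns $X,X'$. The minimum stays below $2H(b)$, and at every minimizer these four entries lie in $(0,1)$.

Minimize $E$. Then, for each $g\in I_0$ in turn, minimize first $-\log[Q(g,X)Q(g,X')]$ and then $-\log[(1-Q(g,X))(1-Q(g,X'))]$. The final set is nonempty and invariant under $(G,G',X,X')\mapsto(G',G,X',X)$.

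Both products are constant on this set, so the unordered pair $\{Q(g,X),Q(g,X')\}$ is constant for each $g\in I_0$. These rows are monotone and separate the points of $\mathcal X$. Hence $\min(X,X')$ and $\max(X,X')$ are constant; rename these values $l$ and $h$. Since
$$e(l,h)=\min E<2H(b)\le\min\{e(l,l),e(h,h)\},$$
they are distinct, and they form a selectable pair.

The two rows of a minimizer in this set take values in $(0,1)$ at $l$ and $h$. So $e(l,l)<\infty$, and (5) holds. One of these rows distinguishes $l$ from $h$, as otherwise $e(l,l)\le e(l,h)$. Take it as $g^*$.

**Proof of Step 6:** By (5), the differences $e(l,l)-e(l,h)$ and $e(h,h)-e(l,h)$ have a positive, possibly infinite, sum. Add $f(X)+f(X')$ to $E$, where $f$ is a nonnegative multiple of $-\log Q(g^*,\cdot)$ or of $-\log(1-Q(g^*,\cdot))$. This shifts the first difference by any desired amount and preserves the sum. After making the first difference small and positive, and rescaling, we may assume
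$$e(l,h)=e_0,\qquad e(l,l)=e_0+1,\qquad e(h,h)\ge e_0+2.$$

Introduce two *terminals* $(G_1,X_1)$ and $(G_2,X_2)$, each a row variable and a column variable, and two further rows $G,G'$. Select $X_1,X_2\in\{l,h\}$ using disjoint auxiliary variables. Force $G_1=G_2=g^*$ by minimizing $C(Q(g^*,x),Q(G_i,x))$ for all $x\in J_0$. Leave $G,G'$ free. By Step 4, the resulting set $Z\subseteq\Omega$ is enforceable.

For an arbitrary $N\in\Omega$, say that terminal $i$ is *high* if $N(G_i,X_i)$ is closer to $Q(g^*,h)$ than to $Q(g^*,l)$, and *low* otherwise. Let $\theta(N)$ be $1$ if both terminals are low, $2$ if both are high, and $0$ otherwise. This function is locally constant near $Z$. Hence, for any $\eta>0$, we have $E(G,G',X_1,X_2)>e_0+\theta-\eta$ on some open $V\supseteq Z$.

Take $F$ from (4) with $A=e_0+2$. Put $\Psi=F+E$ and $\Psi_0=F(Z)+e_0$. Then
$$\Psi(N)\ge\Psi_0+\theta(N)-2\eta\qquad\text{for all }N\in\Omega.\tag{9}$$
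For any terminal values in $\{l,h\}$ other than $(h,h)$, some point of $Z$ with these values has $\Psi=\Psi_0+\theta$. Only finitely many rows and columns occur in (9). It therefore holds for all matrices in $\mathcal M$ on those indices, since they extend to arrays by repetition.

Let $\Gamma$ be 3-regular with $m$ edges. Give each vertex one terminal. For each edge, place a copy of $\Psi$ on the terminals of its endpoints, with all other rows and columns fresh, including those indexed by $I_0$ and $J_0$. The sums $F_\Gamma$ form a sparse family.

For any matrix in $\mathcal M$, let $U$ be the set of high vertices, and suppose it spans $k$ edges. Then $m-3|U|+k$ edges have two low endpoints, so
$$\sum_{\text{edges}}\theta=m-3(|U|-k)\ge m-3\alpha(\Gamma).$$
Conversely, assign $h$ to a maximum independent set and $l$ to the other vertices, and complete each copy of $\Psi$ by a point of $Z$ as above. All rows and columns then have values in $\mathcal G$ and $\mathcal X$, so the whole matrix is in $\mathcal M$ by (Q1). Thus
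$$m(\Psi_0+1)-3\alpha(\Gamma)-2\eta m\le\min F_\Gamma\le m(\Psi_0+1)-3\alpha(\Gamma).\tag{10}$$
For small $\eta$, the family is hard by (H2). Here and in Step 2, the finitely many real constants used to decode the estimate may be replaced by fixed rational approximations. Step 1 now gives the theorem. ■

### A.2 Proof of Corollaries 1 and 2

A nonnegative regularizer preserves the lower bounds obtained from (3), (10) and Step 1. The upper bounds in (2) and (10) repeat the rows and columns of one fixed matrix in $\mathcal M$, at which all logarithms in use are finite. In Step 1, take $R$ larger than their absolute values.

Approximate this fixed matrix by actual skills. The upper bounds are then attained, up to an arbitrarily small multiple of $|F|$, by skills from a finite set that depends on neither $\Gamma$ nor $T$. At these skills the regularizer contributes $O(T|F|)$. For large $T$, this is an arbitrarily small multiple of $T^2|F|$, so both reductions remain valid. This proves Corollary 1.

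For Corollary 2, observe that each student in Step 1 plays only one role, and that the proof uses no structure on the first argument of $P$. ■

### A.3 Proof of Theorem 2

We first construct a cost with a symmetry that all of its near-minimizers break.

If there is a corner, apply Step 2 to a single edge $uu'$, with $\eta<\Lambda v/2$, and put $\chi=N_{uu}-N_{u'u'}$. Under Axiom 2 all rows have the same direction, so $u$ and $u'$ cannot both lie in $U$. If $\chi=0$, then either some vertex is faulty or $U$ is empty. In both cases $F\ge2\log(1/v)-2\eta/v$, which exceeds the bound (2).

If there is no corner, add two copies of $\Psi$ on the same terminals, taken in opposite orders, with $\eta<1/2$. Put $\chi=N(G_1,X_1)-N(G_2,X_2)$. The minimum is at most $2\Psi_0$. By (9), the cost is at least $2(\Psi_0+1-2\eta)$ when $\chi=0$.

In each case, exchanging the two halves of the construction preserves the cost and negates $\chi$. Multiply the coefficients by a large number and round them up. Apart from the scaling, this changes the cost by a factor uniformly close to $1$, so the strict gap persists.

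We obtain a dataset $S$, an involution $\pi$ of its students, and $\kappa>0$ such that
$$L_S(\pi\mathbf w)=L_S(\mathbf w),\qquad\chi(\pi\mathbf w)=-\chi(\mathbf w),\qquad\chi(\mathbf w)=0\ \Rightarrow\ L_S(\mathbf w)\ge\mathrm{OPT}(S)+\kappa.$$

For (a), take $\mathbf w$ with $L_S(\mathbf w)<\mathrm{OPT}(S)+\kappa$. The midpoint of $\mathbf w$ and $\pi\mathbf w$ is fixed by $\pi$, so $\chi$ vanishes there. Its likelihood is therefore smaller than that of both endpoints.

For (b), take $k$ disjoint copies of $S$, and consider the set where the total loss is below $k\,\mathrm{OPT}(S)+\kappa$. On this set, none of the $k$ continuous functions $\chi$ vanishes. All $2^k$ sign patterns occur, as we see by choosing each copy within $\kappa/(2k)$ of optimal and applying $\pi$ to any subset of the copies. The set thus has at least $2^k$ connected components. ■
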